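# No Floor Needed: Spectrum-Adaptive Regret for Blind Smoothed Online Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study **blind online optimization with movement costs**. A player tracks a martingale in $\mathbb R^d$ whose increments have variance parameter $\sigma^2$. It pays a squared movement cost and a quadratic hitting cost with an unknown matrix $A\succeq0$, and it observes the hitting cost up to an adversarial error $\bar\eta$. Earlier algorithms need the rank of $A$ and a floor on its nonzero eigenvalues. They guarantee regret $O(\sqrt T)$ at full rank and $O(T^{2/3})$ otherwise. We give a deterministic algorithm that needs neither input, and we bound its regret by an explicit function of the **whole spectrum** of $A$. Once $T$ exceeds a polynomial in $d$ and $(\bar\eta/\sigma^2)^{\pm1}$, we show that the minimax regret over $\lambda I\preceq A\preceq3I$ is
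$$\Theta\Big(\min\Big\{d^2\,\bar\eta^{2/3}(\sigma^2T)^{1/3}\lambda^{-1/6},\ \ d^{7/4}\sqrt{\bar\eta\sigma^2T}\Big\}\Big)$$
for every $\lambda\in[0,1]$, with universal constants. If the floor $\lambda I$ is replaced by any matrix $0\preceq A_0\preceq I$, our bounds match within a factor $O(1+\log d)$. The lower bound uses noise that reacts to the player's actions.

## 1 Introduction

In smoothed online quadratic optimization (SOQO), a player follows a moving target and pays both for its distance from the target and for its own movement. The right speed in each direction depends on the curvature matrix $A$ of the hitting cost. For a martingale target and a known $A$, the optimal online policy is an explicit interpolation rule [3].

Bhuyan, Mukherjee and Wierman [1] introduced the blind version, where $A$ must be learned from one noisy cost value per round. Their main theorem gives regret of order $\sqrt T$, with high probability, for a positive definite $A$ with a known eigenvalue floor. The constant depends on the floor and the dimension, so the theorem gives no uniform guarantee as the cost becomes flat in some direction.

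This work removes the floor and determines how regret depends on it.

- **Every spectrum.** One algorithm, given only $\bar\eta$ and $\sigma$, has a regret bound in which each eigenvalue of $A$ contributes its own term (Theorem 4.1). Over all positive semidefinite matrices of bounded norm, the leading term is at most $O(d^{7/4}\sqrt{\bar\eta\sigma^2T})$.
- **Sharpness in every parameter.** For large $T$, a lower bound against all algorithms matches the dependence on $T$, $d$, $\bar\eta$, $\sigma$ and the floor $\lambda\in[0,1]$ simultaneously (Theorem 4.2, Corollary 4.3). The rate changes from $T^{1/3}$ to $T^{1/2}$ at $\lambda= d^{3/2}\bar\eta/(\sigma^2T)$.

## 2 Motivation and Related Works

SOQO with known costs has been studied for adversarial targets [9] and for martingale targets [3]. The benchmark used here is the LAI policy of [3].

The closest works are [1] and its extension [2]. Their algorithm, SCaLE, takes one batch of Gaussian rank-one measurements, recovers $A$ by trace minimization [5, 7], and then commits. Given the rank and a floor on the nonzero eigenvalues, [2] proves $O(T^{1/2})$ regret at full rank and $O(T^{2/3})$ at lower rank. Theorem 4.1 improves both exponents, to $1/3$ and $1/2$, without these inputs. The paper [2] also states an $\Omega(\sqrt T)$ bound for a restricted class of interpolation algorithms. Theorem 4.1 shows that, for a fixed floor, this bound does not extend to all algorithms.

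Several ideas come from neighboring fields. Plug-in control in LQR loses only the square of the estimation error [12]. Lower bounds for adaptive LQR turn a low-regret policy into an estimator [14]. Repeatedly rescaling measurements by the current estimate removes condition numbers in private covariance estimation [10]. Yu et al. [15] obtain spectrum-dependent rates for quadratic bandits, with a fixed unknown minimizer, independent noise and no movement cost. Bandit linear control [6] treats adversarial costs and compares with a fixed linear policy. None of these answers the following question:

> *What does it cost to learn the hitting cost when some directions may be arbitrarily flat and the player does not know which?*

## 3 Model and Preliminaries

The player starts at $x_0=v_0\in\mathbb R^d$. In round $t$ it sees $v_t$, chooses $x_t$, and pays
$$f_t(x_t)+\tfrac12|x_t-x_{t-1}|^2,\qquad f_t(x)=\tfrac12(x-v_t)^\top A(x-v_t).$$
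It then observes $y_t=f_t(x_t)+\eta_t$. The matrix $A\succeq0$ is fixed and unknown, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. The noise satisfies $|\eta_t|\le\bar\eta$ and may depend on $A$, the history and $x_t$.

Let $\mathcal F_t$ contain the player's random seed and everything that has happened through round $t$. The increments $w_t=v_t-v_{t-1}$ satisfy $\mathbb E[w_t\mid\mathcal F_{t-1}]=0$. We also assume that one of the following holds for all $t$:
$$\mathbb E[w_tw_t^\top\mid\mathcal F_{t-1}]\preceq\sigma^2I\qquad\text{or}\qquad\mathbb E|w_t|^2\le\sigma^2. \tag{3.1}$$
The second option covers the covariance assumption of [1, 2], with $\sigma^2=\operatorname{tr}\Sigma$. We take $\bar\eta,\sigma>0$ and write $\theta=\bar\eta/\sigma^2$. The symbols $c,C$ denote positive universal constants, and $\|\cdot\|$ is the operator norm.

**Performance metric.** As in [1],
$$\mathrm{Regret}[1,T]=\mathbb E\,\mathrm{Cost}[1,T]-\mathbb E\,\mathrm{Cost}^*[1,T],$$
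where $\mathrm{Cost}^*$ is the cost of the optimal online policy that knows $A$.

### 3.1 A Fundamental Trade-off

The following heuristic explains the rates; the proofs do not rely on it. Take $d=1$ and $A=\lambda=s^2\le1$. An estimate with error $\delta\le\lambda$ loses about $\sigma^2\delta^2/s^3$ per round. Reaching this accuracy requires a measurement at squared distance $\bar\eta/\delta$ from the target. A jump to that point costs $\bar\eta/\delta$, but a trip spread over $1/s$ rounds costs only $s\bar\eta/\delta$.

Balancing the two losses gives $\bar\eta^{2/3}(\sigma^2T)^{1/3}\lambda^{-1/6}$. When $\lambda<\bar\eta/(\sigma^2T)$, it is better to overestimate $\lambda$ deliberately, which costs $\sqrt{\bar\eta\sigma^2T}$.

In higher dimensions, a slow trip is cheap only along a flat direction. The player must therefore find the flat directions with measurements that are affordable only after those directions are approximately known.

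## 4 Slow Exploration, Rotation, and Exploitation

Define
$$\omega_k(\lambda)=\min\Big\{k\,\bar\eta^{2/3}(\sigma^2T)^{1/3}\lambda^{-1/6},\ \ k^{3/4}\sqrt{\bar\eta\sigma^2T}\Big\},\qquad \mathcal R_T(A)=\sum_{k=1}^d\omega_k(\lambda_k),$$
with $0^{-1/6}=\infty$.

**Theorem 4.1.** *Algorithm 1 is deterministic and takes only $\bar\eta$ and $\sigma$ as inputs. For every $A\succeq0$, every $T\ge1$, and every martingale and noise strategy allowed in Section 3,*
$$\mathrm{Regret}[1,T]\le C(1+\|A\|)\Big[\mathcal R_T(A)+(\bar\eta+\sigma^2)\,d^4\log^3(eT)\Big].$$

The lower bound holds for horizons that satisfy
$$T/\log^9(eT)\ \ge\ C_0\,d^6(\theta+\theta^{-3}), \tag{4.1}$$
where $C_0$ is a sufficiently large universal constant. This condition does not involve the spectrum.

**Theorem 4.2.** *Assume (4.1). Let $0\preceq A_0\preceq I$ have eigenvalues $\lambda^0_1\le\dots\le\lambda^0_d$, and let the increments be i.i.d. $\mathcal N(0,\sigma^2I)$. For every algorithm, possibly randomized and knowing $A_0,T,\bar\eta,\sigma$, there are a positive definite $A$ with $A_0\preceq A\preceq3I$ and a noise strategy such that*
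$$\mathrm{Regret}[1,T]\ \ge\ c\max_{k\le d}k\,\omega_k(\lambda^0_k).$$

**Corollary 4.3.** *Assume (4.1). For $0\preceq A_0\preceq I$, let $\mathcal M_T(A_0)$ be the minimax regret over $A_0\preceq A\preceq3I$ and over the martingales and noise strategies of Section 3. Then*
$$\frac{c\,\mathcal R_T(A_0)}{1+\log d}\le\mathcal M_T(A_0)\le C\,\mathcal R_T(A_0).$$
*For every $\lambda\in[0,1]$, up to universal constants,*
$$\mathcal M_T(\lambda I)\asymp\min\Big\{d^2\bar\eta^{2/3}(\sigma^2T)^{1/3}\lambda^{-1/6},\ \ d^{7/4}\sqrt{\bar\eta\sigma^2T}\Big\}.$$
*Algorithm 1 attains both upper bounds without knowing $A_0$, $\lambda$ or $T$.*

The algorithm is built from two routines. For $b\ge0$ and $0\le k\le n$, set
$$p_1(b)=1,\qquad p_{n+1}(b)=\frac{b+p_n(b)}{1+b+p_n(b)},\qquad r^n_k(b)=\prod_{j=0}^{k-1}\big(1-p_{n-j}(b)\big).$$
Thus $r^n_0=1$ and $r^n_n=0$. For a matrix $Q\succ0$, write $R^n_k(Q)=r^n_k(Q^2)$.

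**Tracking block with matrix $Q$.** When $n$ rounds of the block remain, counting the current one, set
$$\tilde x_t=\tilde x_{t-1}+p_n(Q^2)(v_t-\tilde x_{t-1}).$$
This is the LAI recursion for $Q^2$, with its terminal condition changed so that each block ends at $\tilde x_t=v_t$. Outside probes, the player plays $x_t=\tilde x_t$.

**Probe$(g,Q')$.** A probe occupies a *slot*, which consists of two consecutive tracking blocks of length $N$. In the $j$-th round of the slot, the player plays $x_t=\tilde x_t+R^N_{|j-N|}(Q')g$. At $j=N$ the action is exactly $v_t+g$. The probe returns $2y_t$ from that round, which is within $2\bar\eta$ of $g^\top Ag$.

For symmetric $X$, let $\|X\|_Q^2=\operatorname{tr}(QXQXQ)$.

---

**Algorithm 1** (Slow Probing and Rotation)

**Input:** $\bar\eta,\sigma$. **Initialize:** $Q_0=I$, and $U=(u_1,\dots,u_d)$ is the standard basis.

**For** stages $\ell=1,2,\dots$, put $\tau=2^{-\ell}$ and $N=\lceil\tau^{-3/2}\rceil$. The stage consists of $6\ell d^2$ slots followed by one block of length $\lceil\theta8^\ell\rceil$. All its tracking blocks use $Q_{\ell-1}$. The probes below fill the slots in order, and any remaining slots carry no probe.

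1. **Diagonal.** For each $i$, set $b=\mathrm{Probe}(\sqrt{\bar\eta}\,u_i,I)/\bar\eta+3$ and repeat:
   - With $\gamma^2=32\bar\eta/(\tau b^{2/3})$, set $\hat a_i=\max\{0,\mathrm{Probe}(\gamma u_i,\sqrt b\,I)/\gamma^2\}$.
   - If $\hat a_i\le3b/16$ and $b\ge4\tau^3$, replace $b$ by $b/4$. Otherwise stop.
2. **Regularization.** Relabel so that $\hat a_1\le\dots\le\hat a_d$. Set $q_k=(\hat a_k+k^{3/2}\tau^3)^{1/2}$ and $Q=Q_\ell=\sum_kq_ku_ku_k^\top$.
3. **Off-diagonal.** For $i<j$, put $\gamma^2=\bar\eta/(\tau q_j^{1/3})$ and $g_\pm=\gamma(u_i/\sqrt{q_i}\pm u_j/\sqrt{q_j})$. In the basis $U$, define $\hat A_{ii}=\hat a_i$ and
$$\hat A_{ij}=\hat A_{ji}=\frac{\sqrt{q_iq_j}}{4\gamma^2}\big[\mathrm{Probe}(g_+,Q)-\mathrm{Probe}(g_-,Q)\big].$$
4. **Rotation.** Replace $U$ by an orthonormal eigenbasis of the solution of the convex program
$$H^+=\operatorname*{argmin}_{H\succ0}\ \operatorname{tr}(\hat AH)+\operatorname{tr}H^{-1}+2^{-15}\|H-Q^{-1}\|_Q^2 .$$

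---

**Remark 4.4.** The lower bound uses adaptive noise, so it makes no claim about independent zero-mean noise. At $\lambda=0$ it concerns all matrices of bounded norm. It does not exclude faster rates for singular matrices whose nonzero eigenvalues are bounded away from zero. We do not know whether the logarithmic gap for general $A_0$ can be closed.

The analysis rests on a bound for tracking with the wrong matrix. Let $p(a)\in[0,1)$ solve $p^2+ap=a$, and put $P=p(A)$. Up to a total error of $d\sigma^2/2$, the benchmark pays $\frac12w^\top Pw$ in expectation for each increment $w$ (Lemma A.1). A tracking block pays $\frac12w^\top E^n(Q)w$ for an increment that arrives with $n$ rounds left, where
$$E^n(Q)=\sum_{k=1}^n\Big[R_kAR_k+(R_k-R_{k-1})^2\Big],\qquad R_k=R^n_k(Q).$$

**Theorem 4.5.** *For all $A\succeq0$, $Q\succ0$ and $n\ge1$, we have $E^n(Q)\succeq P$ and*
$$\operatorname{tr}\big(E^n(Q)-P\big)\le4\varphi(Q)+\frac dn,\qquad\text{where}\quad\varphi(Q)=\operatorname{tr}\big[(Q-\sqrt A)\,Q^{-1}(Q-\sqrt A)\big].$$

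The rotation step contracts $\varphi$ at a rate that does not depend on $d$ or on the condition number. It never needs $\hat A$ to be accurate in operator norm, and this is what permits the exponent $7/4$. For the lower bound, we let the noise diffuse only as fast as the player moves, so that waiting at a probe reveals nothing further. The proofs are in Appendices A–C.

## A The Benchmark and the Proof of Theorem 4.5

Write $e_t=x_t-v_t$ and $z_t=x_{t-1}-v_t=e_{t-1}-w_t$. The *energy* of a finite path $\xi_0,\xi_1,\dots$ is
$$\mathcal E_A(\xi)=\sum_{t\ge1}\big(\xi_t^\top A\xi_t+|\Delta\xi_t|^2\big),\qquad\Delta\xi_t=\xi_t-\xi_{t-1}.$$

Let $\Phi_a(x)=(a+x)/(1+a+x)$. Its fixed point $p=p(a)$ satisfies $p\le\sqrt a$ and $1+a+p=1/(1-p)$. Let $M\succeq0$ be a function of $A$, and let $M'=\Phi_A(M)$. Completing the square gives
$$e^\top(A+M)e+|e-z|^2=z^\top M'z+|e-(I-M')z|^2_{(I-M')^{-1}}, \tag{A.1}$$
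where $|u|_B^2=u^\top Bu$.

**Lemma A.1.** *Let $x^*$ be the benchmark and $x$ any policy of finite expected cost. Then:*

*(a)* $2\,\mathbb E\,\mathrm{Cost}^*\ge\sum_t\mathbb E\,w_t^\top Pw_t-d\sigma^2$.

*(b)* $2\,\mathrm{Regret}(x)\le d\sigma^2+\sum_t\mathbb E\,|e_t-(I-P)z_t|^2_{(I-P)^{-1}}$.

*(c)* $2\,\mathrm{Regret}(x)=\mathbb E\,\mathcal E_A(x-x^*)$.

*Proof.* Put $P_{T+1}=0$ and $P_t=\Phi_A(P_{t+1})$. Sum (A.1) with $M=P_{t+1}$ and use the martingale property:
$$2\,\mathbb E\,\mathrm{Cost}(x)=\sum_t\mathbb E\,w_t^\top P_tw_t+\sum_t\mathbb E\,|e_t-(I-P_t)z_t|^2_{(I-P_t)^{-1}}.$$
Hence the optimal policy is $e_t=(I-P_t)z_t$, as shown in [3].

For $0\le x\le p$ we have $0\le p-\Phi_a(x)\le(1-p)(p-x)$. So $0\le p-\Phi_a^n(0)\le p(1-p)^n$. It follows that $P_t\preceq P$ and $\sum_t\operatorname{tr}(P-P_t)\le d$, which gives (a).

For (b), sum (A.1) with $M=P$, discard the terminal term $e_T^\top Pe_T\ge0$, and use (a). For (c), expected cost is a quadratic functional on the space of square-integrable adapted paths. Its quadratic part is $\frac12\mathbb E\,\mathcal E_A$ and its minimizer is $x^*$. ∎

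**Lemma A.2.** *For $a\ge0$, $b>0$ and $r=r^n(b)$,*
$$\mathcal E_a(r)\le\sqrt b+\frac1n+\frac a{\sqrt b}\qquad\text{and}\qquad\mathcal E_a(r)\le p(a)+\frac1n+\frac{4(\sqrt a-\sqrt b)^2}{\sqrt b}.$$

*Proof.* By (A.1), $r$ minimizes $\mathcal E_b$ subject to $r_0=1$ and $r_n=0$, and the minimum is $p_n(b)$. Since $\Phi_b(p(b)+\epsilon)\le p(b)+\epsilon/(1+\epsilon)$, induction gives $p_n(b)\le p(b)+1/n$. This also holds at $b=0$.

Write $|r|^2=\sum_{k\ge1}r_k^2$. Cauchy–Schwarz gives $\sum_k(\Delta r_k)^2\ge1/n$, so $b|r|^2\le p(b)\le\sqrt b$. The first claim now follows from
$$\mathcal E_a(r)=p_n(b)+(a-b)|r|^2.$$

For the second claim, the case $n=1$ is immediate. For $n\ge2$,
$$(r_1,\dots,r_{n-1})^\top=(L+bI)^{-1}(1,0,\dots,0)^\top,$$
where $L\succeq0$ is the discrete Dirichlet Laplacian. The envelope theorem gives $p_n'(b)=|r|^2$. Differentiating again,
$$p_n''(b)=-2r^\top(L+bI)^{-1}r\ge-2b^{-3/2}.$$
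Thus $8\sqrt b-p_n(b)$ is concave. Its tangent inequality at $b$ reads
$$p_n(b)+(a-b)p_n'(b)\le p_n(a)+4(\sqrt a-\sqrt b)^2/\sqrt b.\qquad∎$$

**Proof of Theorem 4.5.** By (A.1), $z^\top Pz\le e^\top(A+P)e+|e-z|^2$ for all $e$ and $z$. Telescoping along the path $(R_kz)_k$, which ends at $0$, gives $E^n(Q)\succeq P$.

Let $(q_i,u_i)$ and $(\lambda_j,\bar u_j)$ be the eigenpairs of $Q$ and $A$. The weights $\pi_{ij}=(u_i^\top\bar u_j)^2$ are doubly stochastic. Since $\mathcal E_a$ is affine in $a$,
$$\operatorname{tr}E^n(Q)=\sum_{i,j}\pi_{ij}\,\mathcal E_{\lambda_j}\big(r^n(q_i^2)\big),\qquad\varphi(Q)=\sum_{i,j}\pi_{ij}\frac{(q_i-\sqrt{\lambda_j})^2}{q_i}.$$
Apply the second bound of Lemma A.2 to each term. ∎

## B Proof of Theorem 4.1

Put $\Lambda=1+\|A\|$ and
$$\Psi(\tau)=\sum_kk\,(\lambda_k+k^{3/2}\tau^3)^{-1/6}.$$
For an orthonormal basis $U$, write $a_k=u_k^\top Au_k$ and $J(U)=2\sum_k\sqrt{a_k}-2\operatorname{tr}\sqrt A$. If $Q=\sum_kq_ku_ku_k^\top$, then
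$$\varphi(Q)=J(U)+\sum_k\frac{(q_k-\sqrt{a_k})^2}{q_k}. \tag{B.1}$$
In this basis, the dual norm of $\|\cdot\|_Q$ on symmetric matrices is given by
$$\|D\|_*^2=\sum_{i,j}\frac{2D_{ij}^2}{q_iq_j(q_i+q_j)}.$$

The *energy of a probe* is the energy of the path that it adds to $\tilde x$. It equals $g^\top(A+2E^N(Q'))g$. Suppose that $u$ is a unit eigenvector of $Q'$ with eigenvalue $q\ge\tau^{3/2}$, and that $a=u^\top Au\le2q^2$. Lemma A.2 and $1/N\le q$ give
$$u^\top\big(A+2E^N(Q')\big)u\le a+2(q+1/N+a/q)\le C\Lambda q. \tag{B.2}$$

**Lemma B.1.** *In every stage, whatever the noise:*

*(i) At most $6\ell d^2$ probes are made, and their total energy is at most $C\Lambda\bar\eta\,(\Psi(\tau)/\tau+d)$.*

*(ii) $\varphi(Q)\le J(U)+C\tau^2\Psi(\tau)$, where $U$ is the basis before rotation.*

*(iii) $\|\hat A-A\|_*^2\le C\tau^2\Psi(\tau)$.*

*Proof.* **The diagonal search.** Fix $i$ and drop the index. The first probe gives $b\in[a+1,a+5]$ and has energy at most $C\Lambda\bar\eta$.

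The loop maintains $b\ge\max\{a,\tau^3\}$. Indeed, each estimate has error at most $\tau b^{2/3}/16\le b/16$, so $\hat a\le3b/16$ implies $a\le b/4$. At termination, either $b<4\tau^3$ or $a>b/8$. In both cases $b\le8(a+\tau^3)$, and therefore
$$|\hat a-a|\le\tfrac14\tau(a+\tau^3)^{2/3}\le\tfrac14(a+\tau^3).$$

The first and last values of $b$ differ by a factor of at most $6\cdot8^\ell$. Each direction therefore uses at most $2+\log_4(6\cdot8^\ell)\le5\ell$ probes. Step 3 uses $d(d-1)$ more, which proves the count in (i).

By (B.2), a probe in the loop has energy at most $C\Lambda(\bar\eta/\tau)b^{-1/6}$. These bounds form a geometric series with sum at most $C\Lambda(\bar\eta/\tau)(a+\tau^3)^{-1/6}$.

**Comparison with the spectrum.** After Step 2, the $q_k$ are increasing in $k$. The error bound above gives
$$a_k+\tau^3\le\tfrac43q_k^2,\qquad q_k^2\le\tfrac54k^{3/2}(a_k+\tau^3),\qquad|\hat a_k-a_k|\le\tau q_k^{4/3}. \tag{B.3}$$
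By Ky Fan's minimum principle,
$$\tfrac43kq_k^2\ \ge\ \sum_{i\le k}a_i\ \ge\ \sum_{i\le k}\lambda_i\ \ge\ \tfrac k2\lambda_{\lceil k/2\rceil}.$$
Also $q_k^2\ge k^{3/2}\tau^3$. So $q_k^2\ge c(\lambda_j+j^{3/2}\tau^3)$ for $j=\lceil k/2\rceil$, and hence
$$W:=\sum_kk\,q_k^{-1/3}\le C\Psi(\tau).$$

**(i)** By (B.3), $(a_k+\tau^3)^{-1/6}\le Ck\,q_k^{-1/3}$. Thus Step 1 has total energy at most $C\Lambda\bar\eta(W/\tau+d)$.

The energy of a probe is a positive semidefinite quadratic form in $g$. By (B.2), each probe for the pair $i<j$ therefore has energy at most $C\Lambda\gamma^2=C\Lambda(\bar\eta/\tau)q_j^{-1/3}$. Summing over pairs gives at most $C\Lambda\bar\eta W/\tau$.

**(ii)** From $k^{3/2}\tau^3\le q_k^2$ we get $k^{3/2}\tau^3\le\sqrt k\,\tau q_k^{4/3}$. Together with (B.3), this gives $|q_k^2-a_k|\le2\sqrt k\,\tau q_k^{4/3}$. The sum in (B.1) is therefore at most
$$\sum_k(q_k^2-a_k)^2/q_k^3\le4\tau^2W.$$

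**(iii)** For $i<j$, the error in $\hat A_{ij}$ is at most $\bar\eta\sqrt{q_iq_j}/\gamma^2=\tau q_j^{1/3}\sqrt{q_iq_j}$. The entries $(i,j)$ and $(j,i)$ together contribute at most $4\tau^2q_j^{-1/3}$ to $\|\hat A-A\|_*^2$. By (B.3), the entry $(k,k)$ contributes at most $\tau^2q_k^{-1/3}$. The total is at most $4\tau^2W$. ∎

**Lemma B.2.** *The basis $U^+$ produced by Step 4 satisfies $J(U^+)\le\frac1{16}\varphi(Q)+2^{13}\|\hat A-A\|_*^2$.*

*Proof.* Write $\beta=2^{-15}$ and $G=Q^{-1}$. The objective in Step 4 is coercive and blows up at the boundary of the cone, so a minimizer exists even if $\hat A$ is indefinite. Up to an additive constant, the objective equals
$$\varphi(H^{-1})+\langle\hat A-A,H\rangle+\beta\|H-G\|_Q^2.$$
The first two terms are convex in $H$. Strong convexity of the third gives, for every $H\succ0$,
$$\varphi\big((H^+)^{-1}\big)\le\varphi(H^{-1})+\beta\|H-G\|_Q^2+\langle\hat A-A,H-H^+\rangle-\beta\|H-H^+\|_Q^2.$$
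The last two terms sum to at most $\|\hat A-A\|_*^2/(4\beta)$.

Take $H^{-1}=\alpha Q+(1-\alpha)\sqrt A$ with $\alpha=2^{-5}$, and put $F=Q-\sqrt A$. Then $H\preceq G/\alpha$ and $H^{-1}-\sqrt A=\alpha F$. Consequently
$$\varphi(H^{-1})=\alpha^2\operatorname{tr}(FHF)\le\alpha\varphi(Q).$$
Next, $Q(H-G)=(1-\alpha)FH$ and $HQH\preceq H/\alpha\preceq G/\alpha^2$. Hence
$$\|H-G\|_Q^2=(1-\alpha)^2\operatorname{tr}(FHQHF)\le\alpha^{-2}\varphi(Q).$$
Finally, $\alpha+\beta/\alpha^2=1/16$, and $J(U^+)\le\varphi((H^+)^{-1})$ by (B.1). ∎

**Proof of Theorem 4.1.** Let $\tau_\ell=2^{-\ell}$ and $\epsilon_\ell=\tau_\ell^2\Psi(\tau_\ell)$. Then
$$\epsilon_{\ell-1}\le4\epsilon_\ell,\qquad\epsilon_\ell\le d^{7/4}8^{-\ell/2}.$$
Let $J_\ell$ be the value of $J$ at the start of stage $\ell$. We have $J_1\le\varphi(I)\le d\Lambda$, and Lemmas B.1 and B.2 give $J_{\ell+1}\le J_\ell/16+C\epsilon_\ell$. Therefore, on every sample path,
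$$\varphi(Q_{\ell-1})\le\bar\varphi_\ell:=C\epsilon_\ell+16^{2-\ell}d\Lambda.$$

The schedule of blocks is deterministic. Let $\ell(t)$ be the stage of round $t$, and let $n_t$ be the number of rounds then left in its block. Set $w_t=0$ for $t>T$ and complete the current slot or block. This can only increase the cost.

Each block starts with $\tilde x=v$. Within a block,
$$\tilde x_t-v_t=-\sum_{u\le t}R^{n_u}_{t-u+1}(Q_{\ell-1})\,w_u,$$
where $u$ ranges over that block. These coefficients are fixed before the block begins, and each probe is fixed before its slot begins. All of them are bounded. So the cross terms between distinct increments, and between increments and probes, have mean zero. This gives
$$2\,\mathbb E\,\mathrm{Cost}\le\sum_{t\le T}\mathbb E\,w_t^\top E^{n_t}(Q_{\ell(t)-1})w_t+\mathbb E[\text{total probe energy}].$$

Under either option in (3.1), a predictable matrix $M\succeq0$ whose trace is at most a constant $m$ satisfies $\mathbb E\,w_t^\top Mw_t\le\sigma^2m$. Lemma A.1(a) and Theorem 4.5 now yield
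$$2\,\mathrm{Regret}\le d\sigma^2+\sigma^2\sum_{t\le T}\Big(4\bar\varphi_{\ell(t)}+\frac d{n_t}\Big)+\mathbb E[\text{total probe energy}].$$

Let $L=\ell(T)$. Stage $\ell$ lasts at least $8^{\ell/2}$ rounds, so $L\le C\log(eT)$. It lasts at most $\theta8^\ell+C\ell d^28^{\ell/2}$ rounds. We bound the contributions in turn.

- The term $C\epsilon_\ell$ contributes at most $C\bar\eta\Psi(\tau_\ell)/\tau_\ell+C\sigma^2\ell d^{15/4}$ in stage $\ell$.
- The terms $16^{2-\ell}d\Lambda$ contribute at most $C\Lambda(\bar\eta d+\sigma^2d^3)$ in total.
- There are at most $CL^2d^2$ blocks. In each, the terms $d/n_t$ with $t\le T$ sum to at most $d\log(eT)$.
- The probe energies are bounded by Lemma B.1(i).

Together these give
$$\mathrm{Regret}\le C\Lambda\Big[\bar\eta\sum_{\ell\le L}\frac{\Psi(\tau_\ell)}{\tau_\ell}+(\bar\eta+\sigma^2)d^4\log^3(eT)\Big].$$

The summands at least double from each stage to the next, so the sum is at most twice its last term. If $L=1$, it is at most $Cd^{7/4}$ and is absorbed by the additive term.

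If $L\ge2$, then $\theta8^{L-1}\le T$, so $\tau_L\ge\tau_*/2$ for $\tau_*=(\theta/T)^{1/3}$. Since $\Psi$ is decreasing and $\Psi(\tau/2)\le\sqrt2\,\Psi(\tau)$, the sum is at most $C\Psi(\tau_*)/\tau_*$. Finally, $\bar\eta\Psi(\tau_*)/\tau_*\le\mathcal R_T(A)$ term by term. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

### C.1 The prior

Put $\tau=(\theta/T)^{1/3}$. Fix $k$ and let $\lambda=\max\{\lambda_k^0,k^{3/2}\tau^3\}$, which is at most $1$ by (4.1).

We take $A=2\lambda I+D$, with $\|D\|\le\lambda$, on the span of the first $k$ eigenvectors of $A_0$. On the orthogonal complement we take $A=A_0+I$. Then $A\succ0$ and $A_0\preceq A\preceq3I$.

The cost splits over the two subspaces. On the second, the regret is nonnegative and the hitting cost is known to the player. The increments there can be included in the player's seed. We may therefore work in the first subspace alone and rename $k$ as $d$; condition (4.1) remains true.

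With $s=\sqrt\lambda$, our goal is to prove regret at least $c\mathcal T$, where
$$\mathcal T=d^2(\bar\eta/\tau)s^{-1/3}=d^2\sigma^2T\tau^2s^{-1/3}.$$
We have $s\ge\tau^{3/2}$. By (4.1), both $\mathcal T/(d\sigma^2)$ and $Ts/d^2$ exceed any prescribed universal constant once $C_0$ is large enough.

Let $G$ be a standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Since $\mathbb E\|G\|\le C\sqrt d$, there is a universal $K$ with $\Pr(\|G\|\le K\sqrt d)\ge\frac12$. Set $\delta=\tau\lambda^{2/3}/K$. Independently of the increments and the seed, draw $D$ from the law of $\delta G$ conditioned on the convex set
$$\big\{\|D\|\le\tau\sqrt d\,\lambda^{2/3}\big\}.$$
Since $\tau\sqrt d\le\lambda^{1/3}$, we have $\|D\|\le\lambda$. Also $\|D\|_F\le K\delta d$.

On $[\lambda,3\lambda]$, the relation $a=p^2/(1-p)$ gives $p\asymp s$, $1-p\ge\frac15$ and $p'\asymp1/s$. Expanding in the two eigenbases shows that any $A,A'$ with spectra in this interval satisfy
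$$\|p(A)-p(A')\|_F\asymp\|A-A'\|_F/s. \tag{C.1}$$

Let $x^A$ be the stationary policy $e_t=(I-p(A))z_t$. Write $x^0=x^{2\lambda I}$ and $e_t^0=x_t^0-v_t$. The vectors $e^0_t$ and $x^0_{t-1}-v_t$ have covariance at most $C\sigma^2I/s$. Lemma A.1(b) and (C.1) therefore give
$$\mathrm{Regret}(x^A)\le\tfrac12d\sigma^2,\qquad\mathrm{Regret}(x^0)\le\tfrac12d\sigma^2+CT\sigma^2\delta^2d^2/s^3\le C\mathcal T. \tag{C.2}$$

### C.2 The noise

**Removing the passive fluctuations.** Put $\rho=C_1\sigma\sqrt{d\log(eT)}/s$. The vector $\Delta e_t^0$ has covariance at most $C\sigma^2I$. For a large universal $C_1$, Gaussian tail bounds show that the event
$$\mathcal G=\big\{|e^0_t|\le\rho\sqrt s\ \text{ and }\ |\Delta e^0_t|\le\rho s\ \text{ for all }t\le T\big\}$$
has probability at least $0.9$. This event depends only on the increments.

If one of these inequalities fails, the adversary uses $\eta_t=0$ from that round on. Until then it acts as follows. Define
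$$\xi_t=x_t-x_t^0,\qquad\chi_t=\min\{1,|\xi_t|/\rho\},\qquad\zeta_t=\xi_t+\chi_te_t^0.$$
The player can compute all three quantities. Using $\Delta(\chi e^0)_t=\chi_t\Delta e_t^0+(\Delta\chi_t)e^0_{t-1}$, we get
$$|\zeta_t|\le2|\xi_t|,\qquad|\Delta\zeta_t|\le2|\Delta\xi_t|+s|\xi_t|. \tag{C.3}$$

The vectors $e_t$ and $\zeta_t$ agree unless $|\xi_t|<\rho$. In that case $|e_t-\zeta_t|\le\rho\sqrt s$ and $|e_t+\zeta_t|\le4\rho$. Hence
$$|e_t^\top De_t-\zeta_t^\top D\zeta_t|\le4\rho^2\sqrt s\,\|D\|\le C\sigma^2d^{3/2}\log(eT)\,\tau s^{-1/6}\le\bar\eta. \tag{C.4}$$
The last step uses $\tau s^{-1/6}\le\tau^{3/4}$ and (4.1).

**A bounded diffusion.** Let $g_h$ be the $\mathcal N(0,h)$ density. Let $\kappa_h(x,y)$ be the transition density of Brownian motion killed on leaving $(-\frac\pi2,\frac\pi2)$. We use three standard facts:

1. $\kappa_h(x,y)\le g_h(y-x)$.
2. $\int\kappa_h(x,y)\cos y\,dy=e^{-h/2}\cos x$.
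3. $\kappa_h$ is jointly log-concave in $(x,y)$.

For the third fact, $\kappa_h(x,y)$ equals $g_h(y-x)$ times the probability that a Brownian bridge from $x$ to $y$ stays in the interval. That event is convex in the endpoints and the centered bridge. After discretizing time and passing to the limit, the claim follows because marginals of log-concave functions are log-concave [13, 4].

By the second fact,
$$k_h(x,y)=e^{h/2}\kappa_h(x,y)\frac{\cos y}{\cos x}$$
is a probability kernel on the interval. It is the kernel of the taboo process [11]. Define
$$M_t=\frac\pi{2\bar\eta}\zeta_t\zeta_t^\top,\qquad h_t=\delta\,\|\Delta M_t\|_F.$$
Starting from $Z_0=0$, draw $Z_t\sim k_{h_t}(Z_{t-1},\cdot)$, with $Z_t=Z_{t-1}$ when $h_t=0$. The adversary reports
$$y_t=\lambda|e_t|^2+\frac{\bar\eta}\pi Y_t,\qquad Y_t=\langle D,M_t\rangle+Z_t.$$
The resulting error is
$$y_t-f_t(x_t)=\tfrac12\big(\zeta_t^\top D\zeta_t-e_t^\top De_t\big)+\bar\eta Z_t/\pi.$$
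By (C.4), its absolute value is at most $\bar\eta$. The strategy uses no future increments, so it is admissible.

### C.3 Information costs movement

**Lemma C.1.** *Condition on the player's seed and on an increment sequence in $\mathcal G$. Then the mutual information satisfies $I(D;y_{1:T})\le2\,\mathbb E\sum_th_t$.*

*Proof.* Assume the right side is finite. Under the conditioning, $y_{1:t}$ and $Y_{1:t}$ determine each other, and $M_t,h_t$ are functions of $Y_{1:t-1}$. Rounds with $h_t=0$ have $Y_t=Y_{t-1}$ and can be omitted.

The cosine factors in the likelihood of $Y_{1:t}$ telescope. As a function of $D$, this likelihood is proportional to
$$\cos(Z_t)\prod_{u\le t}\kappa_{h_u}(Z_{u-1},Z_u),\qquad Z_u=Y_u-\langle D,M_u\rangle,$$
which is log-concave. Thus every posterior density is $e^{-\|D\|_F^2/(2\delta^2)}$ times a log-concave function. For such a density, the Brascamp–Lieb inequality [4] states that $\operatorname{Var}\langle D,X\rangle\le\delta^2\|X\|_F^2$ for every symmetric $X$.

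Put $m_t=\mathbb E[\langle D,\Delta M_t\rangle\mid Y_{1:t-1}]$ and $b_t=\langle D,\Delta M_t\rangle-m_t$. It follows that
$$\mathbb E[b_t^2\mid Y_{1:t-1}]\le h_t^2.$$

Now condition on $D$ and $Y_{1:t-1}$. Let $\nu_t$ be the conditional mean of $\Delta Z_t$, and let
$$\mathcal K_t=\mathrm{KL}\big(k_{h_t}(Z_{t-1},\cdot)\,\big\|\,\mathcal N(Z_{t-1},h_t)\big).$$
The variational formula for KL, applied to linear functions, gives $\mathcal K_t\ge\nu_t^2/(2h_t)$. The divergence of the conditional law of $Y_t$ from $\mathcal N(Y_{t-1}+m_t,h_t)$ is therefore
$$\mathcal K_t+\frac{b_t^2+2b_t\nu_t}{2h_t}\le2\mathcal K_t+\frac{b_t^2}{h_t}.$$
This reference Gaussian depends only on $Y_{1:t-1}$. The chain rule then gives
$$I(D;Y_{1:T})\le\sum_t\mathbb E[2\mathcal K_t+h_t].$$

Finally, $\kappa_h\le g_h$ implies
$$0\le\mathbb E\mathcal K_t\le\tfrac12\mathbb Eh_t+\mathbb E\log\cos Z_t-\mathbb E\log\cos Z_{t-1}.$$
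By induction on $t$, all these expectations are finite. The sum telescopes, and $\log\cos Z_T\le0=\log\cos Z_0$. Hence $\sum_t\mathbb E\mathcal K_t\le\frac12\sum_t\mathbb Eh_t$. ∎

Let $\bar R$ be the player's regret averaged over the prior. We may assume $\bar R\le\mathcal T$, since otherwise we are done. On $\mathcal G$, (C.3) and $A\succeq s^2I$ give
$$\sum_th_t\le\frac{C\delta}{\bar\eta}\sum_t|\Delta\zeta_t|\big(|\zeta_t|+|\zeta_{t-1}|\big)\le\frac{C\delta}{\bar\eta s}\,\mathcal E_A(\xi).$$
By Lemma A.1(c) and (C.2),
$$\mathbb E\,\mathcal E_A(\xi)\le4\bar R+4\,\mathbb E\,\mathrm{Regret}(x^0)\le C\mathcal T.$$
Moreover, $\delta/(\bar\eta s)=d^2/(K\mathcal T)$. Writing $\mathcal I$ for the conditional information in Lemma C.1, we conclude that
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal I]\le C_2d^2. \tag{C.5}$$

### C.4 Remaining uncertainty costs regret

Draw $D'$ from the posterior given the seed, the increments and $y_{1:T}$, conditionally independently of $D$. Put $A'=2\lambda I+D'$.

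**The two draws are far apart.** We use the volume form of Fano's argument [8]. The space of symmetric matrices has dimension $n=d(d+1)/2\ge d^2/2$. A Euclidean ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$. For small $\epsilon$, the prior mass of any Frobenius ball of radius $\epsilon\delta d$ is therefore at most
$$\mu=2(2e\epsilon^2)^{d^2/4}.$$

Given the seed and increments in $\mathcal G$, both $D$ and $D'$ have the prior as their marginal law, and $I(D;D')\le\mathcal I$. Apply data processing to the event $\|D-D'\|_F\le\epsilon\delta d$. Its conditional probability is at most $(\mathcal I+\log2)/\log(1/\mu)$. By (C.5), for a small enough universal $\epsilon$,
$$\Pr\big(\|D-D'\|_F>\epsilon\delta d\big)\ge0.8. \tag{C.6}$$

**Low regret makes their policies close.** Lemma A.1(c) and (C.2) give
$$\mathbb E\,\mathcal E_{\lambda I}(x-x^A)\le4\bar R+2d\sigma^2.$$
The triples $(A,x,w)$ and $(A',x,w)$ have the same law, so the same bound holds for $A'$. Hence $\psi=x^A-x^{A'}$ satisfies
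$$\mathbb E\,\mathcal E_{\lambda I}(\psi)\le16\bar R+8d\sigma^2.$$

Write $P'=p(A')$, and from now on let $z_t=x^A_{t-1}-v_t$. The definitions of the two policies give
$$\Delta\psi_t=-(P-P')z_t-P'\psi_{t-1}.$$
Since $\|P'\|^2\le3\lambda$, the matrix $V=\sum_tz_tz_t^\top$ satisfies
$$\mathbb E\operatorname{tr}\big[(P-P')V(P-P')\big]\le6\,\mathbb E\,\mathcal E_{\lambda I}(\psi)\le96\bar R+48d\sigma^2. \tag{C.7}$$

**Every direction is excited.** Given $A$, we have $z_t=(I-P)z_{t-1}-w_t$ and $z_1=-w_1$. In an eigenbasis of $A$, the coordinates are independent Gaussian autoregressions. Each has variance at least $c\sigma^2/s$ for $t\ge1/s$. Its covariance between times $t$ and $u$ is at most $C\sigma^2s^{-1}(1-cs)^{|t-u|}$.

It follows that $\mathbb E[V\mid A]\succeq c(T\sigma^2/s)I$. By Isserlis' formula, each entry of $V$ has conditional variance at most $CT\sigma^4/s^3$. Chebyshev's inequality in Frobenius norm now gives
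$$\Pr\big(V\succeq\tfrac c2(T\sigma^2/s)I\big)\ge1-Cd^2/(Ts)\ge0.9.$$

This event and the event in (C.6) hold together with probability at least $0.7$. By (C.1), the left side of (C.7) is therefore at least
$$c\,\frac{T\sigma^2}s\cdot\frac{\epsilon^2\delta^2d^2}{s^2}\ge c'\mathcal T$$
for a universal $c'>0$. For large $C_0$, we have $48d\sigma^2\le c'\mathcal T/2$. Hence $\bar R\ge c'\mathcal T/192$.

Some $D$ in the support of the prior has regret at least $\bar R$. In the original notation, $\mathcal T=k\,\omega_k(\lambda^0_k)$. Choosing the best $k$ proves Theorem 4.2. ∎

### C.5 Proof of Corollary 4.3

Suppose $A_0\preceq A\preceq3I$. Then $1+\|A\|\le4$, and Weyl's monotonicity theorem gives $\mathcal R_T(A)\le\mathcal R_T(A_0)$.

Under (4.1), we have $d^{3/2}\tau^3\le1$ for $\tau=(\theta/T)^{1/3}$. Thus $\omega_k(\lambda_k^0)\ge k\bar\eta/\tau$ for every $k$, and
$$\mathcal R_T(A_0)\ge\tfrac12d^2\bar\eta\,(T/\theta)^{1/3}\ge c\,(\bar\eta+\sigma^2)\,d^4\log^3(eT).$$
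The additive term in Theorem 4.1 is therefore absorbed, which gives $\mathcal M_T(A_0)\le C\mathcal R_T(A_0)$.

The general lower bound follows from Theorem 4.2 and
$$\sum_k\omega_k(\lambda_k^0)\le(1+\log d)\max_kk\,\omega_k(\lambda_k^0).$$
For $A_0=\lambda I$, we have $\mathcal R_T(\lambda I)\le d\,\omega_d(\lambda)$. Theorem 4.2 with $k=d$ gives the matching lower bound $c\,d\,\omega_d(\lambda)$. ∎
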